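# Achievable Asymptotic Guarantees for Robust Steady-State-Aware Control of Constrained Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust steady-state-aware Model Predictive Control (MPC) brings the nominal trajectory of a linear system near the best steady state that a fixed tube admits. We study which asymptotic guarantees are possible for the actual state and input. We assume a known model, state measurements, convex compact constraint and disturbance sets, and a strictly feasible tube. The initial state is feasible for the MPC or interior to the maximal robust control invariant set.

A specification assigns a convex target to each possible limit set of the disturbance. We prove that a monotone, outer continuous specification can be met without constraint violations exactly when every finite chain of disturbance sets admits nested invariant subsets of the targets. Next, a controller with fixed memory removes the steady-state error bound of the MPC scheme. When the disturbance converges to a relative interior point of its set, this controller attains the best output compatible with the prescribed worst-case ultimate bound. Finally, if the constraints leave enough room around the target, a single controller keeps the ultimate error within a factor $2\mathrm e$ of the min-max error for a known disturbance limit set. No smaller factor works for all plants and norms. The first and last results use controllers whose memory grows with time.

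## I. Introduction

Model Predictive Control (MPC) enforces state and input constraints by repeated online optimization. In tracking problems, an artificial steady state allows short horizons and accounts for a preferred operating configuration [2]. Bounded disturbances can then be handled by a tube around the nominal prediction [3], [4].

Jafari Ozoumchelooei and Hosseinzadeh [1] combine these ideas in Robust Steady-State-Aware MPC (RSSA-MPC). Their main theorem compares the nominal limit $\tilde\theta$ with the best steady state $\theta^\diamond$ of the tightened constraints:
$$\|\theta^\diamond-\tilde\theta\|\le f(\tilde\theta)/\alpha. \tag{1}$$
Here $f$ measures the distance to the desired configuration. Positivity of $\alpha$ requires a condition on the weights, which can hold only if the output determines the steady state. The actual trajectory is located only up to a worst-case tube, whatever disturbance occurs.

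Other schemes address parts of this gap. Tube MPC for tracking converges to a tube around the optimum of a weighted offset cost [4], [5], and the tube itself can be optimized [6]. Robust offset-free schemes regulate the actual output [7], [8], using a linear controller whose worst-case response must fit inside the constraints. The recent scheme [8] also treats sinusoidal and output disturbances. For one known disturbance set, invariant sets describe the largest safe region and the smallest worst-case error [9], [10]. To our knowledge, these works do not determine which guarantees one controller can give *simultaneously* for different disturbances. That is the question addressed here.

Our controllers form convex combinations of virtual copies of the plant. This builds on set scaling and interpolation [11]–[13]. The necessity proof adapts the locking sequences of Blum and Blum [14], and the chains of disturbance sets are modeled on strategies for Muller games [15]. The factor $2\mathrm e$ comes from the randomized geometric grouping used for incremental medians [16]. Our lower bound is related to the bound $\mathrm e$ for online speed scaling [17].

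Under the assumptions of Section II, we contribute: i) a necessary and sufficient condition for achieving any regular, that is, outer continuous, specification; ii) a fixed-memory controller that replaces the right-hand side of (1) by zero, with a characterization of the steady-state responses attainable on the relative interior of the disturbance set; and iii) the sharp factor $2\mathrm e$ for not knowing the limit set of the disturbance, provided the constraints leave enough room.

Section II formulates the problem, and Section III constructs the controllers. Section IV contains the theorems and proofs. Section V gives examples, and Section VI lists the remaining limitations.

**Notations:** The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\mathbb B$, and $\|x\|_Q^2=x^\top Qx$. We write $\oplus$ for the Minkowski sum, $\mathcal A\ominus\mathcal B=\{a: a\oplus\mathcal B\subseteq\mathcal A\}$, and $\operatorname{ri}$ for the relative interior. The set of cluster points of a sequence $w$ is $\omega(w)$. Euler's number is $\mathrm e$.

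## II. Preliminaries and Problem Statement

**Problem Setting:** The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+Du(t), \tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^p$, and $w(t)\in\mathcal W$. The pair $z=(x,u)$ must remain in $\mathcal Z=\mathcal X\times\mathcal U$. The sets $\mathcal X,\mathcal U,\mathcal W$ are convex and compact and contain the origin. Put
$$\Pi z=x,\qquad \Gamma z=Ax+Bu,\qquad \Lambda=\Pi-\Gamma,\qquad Yz=Cx+Du.$$
Thus $\Lambda z=d$ means that $z$ is a steady state for the constant disturbance $d$. Nominal steady states are written $M\theta=(M_1\theta,M_2\theta)$, where the columns of $M$ form a basis of $\ker\Lambda$. Let $L=YM$.

The state is measured, so $w(t)$ is known at time $t+1$. For a given $x(0)$, a *controller* is any map from finite disturbance histories to inputs. It is *safe* if $z(t)\in\mathcal Z$ for all times and all disturbance sequences.

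**Tube of Trajectories:** For a gain $K$, write $\Phi=A+BK$ and $\bar Kx=(x,Kx)$. The following assumption holds throughout.

**Assumption II.1.** There are a gain $K$ and a nonempty convex compact set $\mathcal F$ such that $\Phi$ is Schur, $\Phi\mathcal F\oplus\mathcal W\subseteq\mathcal F$, and the origin is interior to $\bar{\mathcal Z}=\mathcal Z\ominus\bar K\mathcal F$.

Since $0\in\mathcal W$, we have $0\in\mathcal F$ and $\mathcal W\subseteq\mathcal F$.

Given a reference $r$, a desired configuration $z_{\rm des}$, and $N\ge1$, RSSA-MPC minimizes
$$\sum_{k=0}^{N-1}\|\bar z_k-M\theta\|_Q^2+\|\bar x_N-M_1\theta\|_{Q_N}^2+\|r-L\theta\|_{Q_r}^2+\|M\theta-z_{\rm des}\|_{Q_s}^2$$
over $\theta$ and nominal trajectories $\bar z_k=(\bar x_k,\bar u_k)$. We take $Q,Q_r\succ0$, $Q_s\succeq0$, and the LQR terminal law and cost. The constraints are $x-\bar x_0\in\mathcal F$, $M\theta\in(1-\epsilon)\bar{\mathcal Z}$ for a fixed $\epsilon\in(0,1)$, and $\bar z_k\in\bar{\mathcal Z}$ for all $k$, with the terminal law used for $k\ge N$. The applied input is $\bar u_0^*+K(x-\bar x_0^*)$.

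Let $\mathcal X_N$ be the set of states for which this problem is feasible. We use the standard consequence of shifting the optimal plan [1], [4]: from $\mathcal X_N$, RSSA-MPC is recursively feasible and safe, and its optimal cost decreases at each step by at least $\|\bar z_0^*-M\theta^*\|_Q^2$.

We rank pairs $z$ lexicographically by
$$\|Yz-r\|_{Q_r},\qquad \|z-z_{\rm des}\|_{Q_s},\qquad \|z-z_{\rm des}\|. \tag{3}$$
The last criterion only breaks ties. Let $M\theta^\diamond$ be the best nominal steady state in $\bar{\mathcal Z}$. It solves the problem defining $\theta^\diamond$ in [1] whenever that problem is feasible.

**Invariant Sets:** The symbol $\mathcal D$ always denotes a nonempty compact subset of $\mathcal W$, and $\mathcal D^\delta=\mathcal W\cap(\mathcal D\oplus\delta\mathbb B)$.

**Definition II.2.** A nonempty set $\mathcal S\subseteq\mathbb R^{n+p}$ is *$\mathcal D$-invariant* if $\Gamma\mathcal S\oplus\mathcal D\subseteq\Pi\mathcal S$. Equivalently, for every $z\in\mathcal S$ and $w\in\mathcal D$ there is a *successor* $z'\in\mathcal S$ with $\Pi z'=\Gamma z+w$.

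We need three elementary properties.

* **(P1)** Unions and convex Minkowski combinations of $\mathcal D$-invariant sets are $\mathcal D$-invariant, as are closed convex hulls of bounded ones. Hence the union $\operatorname{Inv}_{\mathcal D}(\mathcal G)$ of all $\mathcal D$-invariant subsets of a convex compact set $\mathcal G$ is convex and compact, possibly empty.
* **(P2)** For uniformly bounded $\mathcal D$-invariant sets $\mathcal S^i$, the *upper limit*, consisting of all cluster points of sequences $z_i\in\mathcal S^i$, is $\mathcal D$-invariant. To see this, take a convergent subsequence of successors.
* **(P3)** If $\mathcal S$ is convex, compact, and $\{d\}$-invariant, then $\mathcal E(\mathcal S,d)=\{z\in\mathcal S:\Lambda z=d\}$ is nonempty. Indeed, the average $\bar z$ of $T$ successive pairs satisfies $\Lambda\bar z=d+O(1/T)$.

The pairs that a safe controller can generate form a $\mathcal W$-invariant set. Safety therefore requires $x(0)\in\mathcal X_\infty:=\Pi\operatorname{Inv}_{\mathcal W}(\mathcal Z)$. We assume throughout that
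$$x(0)\in\mathcal X_N\cup\operatorname{int}\mathcal X_\infty.$$

**Goal:** We describe asymptotic requirements as follows.

**Definition II.3.** A *specification* assigns to every $\mathcal D$ a convex compact set $\mathcal G(\mathcal D)\subseteq\mathcal Z$, with $\mathcal G(\mathcal D')\subseteq\mathcal G(\mathcal D)$ whenever $\mathcal D'\subseteq\mathcal D$. It is *regular* if $\bigcap_{\delta>0}\mathcal G(\mathcal D^\delta)=\mathcal G(\mathcal D)$ for all $\mathcal D$. A safe controller *achieves* it if
$$\omega(z)\subseteq\mathcal G(\omega(w))\quad\text{for every disturbance sequence } w.$$

Convergence to a fixed tube is a constant specification. The requirement $\limsup\|y-r\|\le\gamma(\limsup\|w\|)$ is regular if $\gamma$ is nondecreasing and right-continuous. So is any collection of requirements of the form "$\omega(w)\subseteq\mathcal O_i$ implies $\omega(z)\subseteq\mathcal G_i$", with $\mathcal O_i$ open in $\mathcal W$ and $\mathcal G_i$ closed and convex.

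**Problem II.4.** Determine which specifications are achievable. In particular, find how closely the actual trajectory can approach $r$ and $z_{\rm des}$.

The answer involves the following condition, which makes no reference to controllers.

**Definition II.5.** A specification is *consistent* if, for every finite chain $\mathcal W=\mathcal D_0\supseteq\cdots\supseteq\mathcal D_k$, there are sets $\mathcal S_0\supseteq\cdots\supseteq\mathcal S_k$ such that each $\mathcal S_j$ is $\mathcal D_j$-invariant and contained in $\mathcal G(\mathcal D_j)$.

For a given chain, this holds exactly when the recursion $\mathcal S_j=\operatorname{Inv}_{\mathcal D_j}(\mathcal S_{j-1}\cap\mathcal G(\mathcal D_j))$, started from $\mathcal S_{-1}=\mathcal Z$, never gives the empty set.

## III. Robust Steady-State-Aware Control by Interpolation

The controller has two parts. A *planner* generates a virtual trajectory that may make small jumps. A *reserve* copy of the plant, kept in a strictly feasible tube, absorbs these jumps.

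Since $\Phi$ is Schur, a small sublevel set $\mathcal P$ of a quadratic Lyapunov function satisfies, for some $\rho>0$,
$$\bar K\mathcal P\subseteq\epsilon\bar{\mathcal Z},\qquad \Phi\mathcal P\oplus\rho\mathbb B\subseteq\mathcal P. \tag{4}$$
For a nominal steady state $z_0\in(1-\epsilon)\bar{\mathcal Z}$, define $\mathcal H=\Pi z_0\oplus\mathcal F\oplus\mathcal P$ and $\kappa_0(h)=z_0+\bar K(h-\Pi z_0)$. Then
$$\kappa_0(\mathcal H)\subseteq\mathcal Z,\qquad \Gamma\kappa_0(\mathcal H)\oplus\mathcal W\oplus\rho\mathbb B\subseteq\mathcal H. \tag{5}$$
Let $R$ be the diameter of $\mathcal Z$, and put
$$q=\frac{R+\rho/2}{R+\rho},\qquad \bar\sigma_t=\frac1{1+(q^{-1}-1)t}.$$

### A. Interpolation Law

A start-up phase, described below, selects $z_0$ and brings the state into $\mathcal H$. We then reset the clock and set $\sigma_0=1$ and $h_0=x(0)$. The planner chooses $v_0\in\mathcal Z$.

At time $t$, apply the input component of
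$$z(t)=\sigma_t\kappa_0(h_t)+(1-\sigma_t)v_t. \tag{6}$$
Once $w(t)$ is known, the planner supplies a *continuation* $\tilde v_t\in\mathcal Z$ with $\Pi\tilde v_t=\Gamma v_t+w(t)$, and an arbitrary *proposal* $\hat v_t\in\mathcal Z$. Update
$$\eta_t=\min\Big\{1,\frac{\rho\sigma_t}{2\|\Pi(\hat v_t-\tilde v_t)\|}\Big\},\qquad v_{t+1}=(1-\eta_t)\tilde v_t+\eta_t\hat v_t, \tag{7}$$
$$\sigma_{t+1}=\begin{cases}q\sigma_t,&\eta_t=1,\\ \min\{\sigma_t/q,\bar\sigma_{t+1}\},&\eta_t<1,\end{cases} \tag{8}$$
$$h_{t+1}=\frac{x(t+1)-(1-\sigma_{t+1})\Pi v_{t+1}}{\sigma_{t+1}}. \tag{9}$$
We take $\eta_t=1$ if the denominator in (7) vanishes. By (9), the state component of (6) is the measured state.

There are two start-up procedures.

* **If $x(0)\in\mathcal X_N$,** run RSSA-MPC until $\bar x_0^*-M_1\theta^*\in\mathcal P$. Set $z_0=M\theta^*$.
* **Otherwise $x(0)\in\operatorname{int}\mathcal X_\infty$.** Write $x(0)=(1-\sigma_0)\Pi v_0$ with $\sigma_0\in(0,1)$ and $v_0\in\operatorname{Inv}_{\mathcal W}(\mathcal Z)$, and set $z_0=0$, $h_0=0$. Use (6) and (9) until $\sigma_t=1$, with $v_{t+1}$ a successor of $v_t$ in $\operatorname{Inv}_{\mathcal W}(\mathcal Z)$ and $\sigma_{t+1}=\min\{1,\sigma_t/q\}$.

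### B. Planner for General Specifications

Let $\mathcal G$ be consistent. At each time $k$, form the chain
$$\mathcal D_{k,0}=\mathcal W,\qquad \mathcal D_{k,j}=\{w(j-1),\ldots,w(k-1)\}^{1/j},\quad 1\le j\le k. \tag{10}$$
Choose nested sets $\mathcal S_{k,j}$ for it as in Definition II.5. Start a virtual copy at any point $v^k_k\in\mathcal S_{k,k}$, and give it *level* $k$.

Suppose copy $k$ has level $j$ and pair $v^k_t\in\mathcal S_{k,j}$. After observing $w(t)$, its level becomes the largest $j'\le j$ with $w(t)\in\mathcal D_{k,j'}$. Since $v^k_t\in\mathcal S_{k,j'}$, it has a successor $v^k_{t+1}\in\mathcal S_{k,j'}$.

The planner uses
$$v_t=\sum_{k\le t}\mu_{k,t}v^k_t,\qquad \tilde v_t=\sum_{k\le t}\mu_{k,t}v^k_{t+1},\qquad \hat v_t=v^{t+1}_{t+1}.$$
The weights are $\mu_{0,0}=1$, $\mu_{k,t+1}=(1-\eta_t)\mu_{k,t}$ for $k\le t$, and $\mu_{t+1,t+1}=\eta_t$. This agrees with (7).

### C. Fixed-Memory Planner for Steady States

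This planner needs three ingredients:

* a convex compact $\mathcal W$-invariant set $\mathcal S\subseteq\mathcal Z$;
* a feedback $\kappa:\Gamma\mathcal S\oplus\mathcal W\to\mathcal S$ with $\Pi\kappa(x)=x$;
* a target map $\psi$ with $\psi(d)\in\mathcal E(\mathcal S,d)$ for all $d\in\mathcal W$.

It stores the decomposition
$$v_t=(1-\lambda_t)s_t+\lambda_tc_t,\qquad s_t,c_t\in\mathcal S,\quad \Lambda s_t\in\mathcal W,\quad\lambda_t\in[0,1]. \tag{11}$$
Here $s_t$ is an artificial steady state. Initially, $s_0=c_0=\psi(0)$ and $\lambda_0=0$. After observing $w(t)$, compute
$$\ell_t=\min\{\ell\in[\lambda_t,1]: w(t)\in(1-\ell)\Lambda s_t\oplus\ell\mathcal W\}, \tag{12}$$
$$c_{t+1}=\kappa\Big(\frac{\Gamma v_t+w(t)-(1-\ell_t)\Pi s_t}{\ell_t}\Big), \tag{13}$$
with $c_{t+1}=s_t$ if $\ell_t=0$. Supply $\tilde v_t=(1-\ell_t)s_t+\ell_tc_{t+1}$ and $\hat v_t=\psi(w(t))$, and set
$$\lambda_{t+1}=(1-\eta_t)\ell_t,\qquad s_{t+1}=s_t+\frac{\eta_t}{1-\lambda_{t+1}}(\hat v_t-s_t). \tag{14}$$

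These steps are well defined. If $\ell_t>0$, convexity and (12) give
$$v_t=(1-\ell_t)s_t+\ell_tc',\qquad w(t)=(1-\ell_t)\Lambda s_t+\ell_tw'$$
with $c'\in\mathcal S$ and $w'\in\mathcal W$. The argument of $\kappa$ is then $\Gamma c'+w'$. If $\ell_t=0$, then $\Gamma v_t+w(t)=\Pi s_t$. In both cases $\tilde v_t$ is a continuation. Finally, $0<\eta_t\le1-\lambda_{t+1}$, so $s_{t+1}$ is a convex combination of $s_t$ and $\hat v_t$. Substitution in (7) gives (11) at time $t+1$.

## IV. Theoretical Properties

We first establish constraint satisfaction and then characterize the achievable specifications. We next treat steady states, and finally the cost of not knowing the disturbance.

**Theorem IV.1.** *For any planner, the controller of Section III is safe, and its start-up ends in finite time. After start-up,*
$$\|z(t)-v_t\|\le R\sigma_t\le R\bar\sigma_t,\qquad \sum_t\eta_t=\infty. \tag{15}$$
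*If $\eta_t<1$ for all large $t$, then also $\sum_t\sigma_t=\infty$.*

*Proof.* Since $\bar\sigma_{t+1}\ge q\bar\sigma_t$, induction gives $\sigma_t\le\bar\sigma_t$ and $q\sigma_t\le\sigma_{t+1}\le\sigma_t/q$.

Suppose $h_t\in\mathcal H$. Then $z(t)\in\mathcal Z$ by (5), (6), and convexity. Let $\tilde h=\Gamma\kappa_0(h_t)+w(t)\in\mathcal H\subseteq\mathcal X$. We have $x(t+1)=\sigma_t\tilde h+(1-\sigma_t)\Pi\tilde v_t$, so (7) and (9) give
$$\sigma_{t+1}(h_{t+1}-\tilde h)=(\sigma_t-\sigma_{t+1})(\tilde h-\Pi\tilde v_t)-(1-\sigma_{t+1})\eta_t\Pi(\hat v_t-\tilde v_t).$$
Therefore
$$\|h_{t+1}-\tilde h\|\le(q^{-1}-1)R+\frac{\rho}{2q}=\rho.$$
By (5), $h_{t+1}\in\mathcal H$. This proves safety after start-up, and (6) gives the first part of (15).

The same calculation with $\eta_t=0$ covers the second start-up. It reaches $\sigma_t=1$ in finitely many steps, and then $x(t)=h_t\in\mathcal H$. In the first start-up, the cost decrease implies $\bar x_0^*-M_1\theta^*\to0$. The stopping test is thus eventually met, and then $x(t)\in\mathcal H$.

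If $\eta_t=1$ infinitely often, then $\sum\eta_t=\infty$. Otherwise, (8) gives $\sigma_t=\bar\sigma_t$ for all large $t$, and $\eta_t\ge\rho\bar\sigma_t/(2R)$. Both series then diverge. ∎

For the converse results, let $z[\pi]$ be the pair that a controller generates after the finite disturbance history $\pi$. Let $\mathcal D^*$ be the set of finite words over $\mathcal D$, including the empty word. For every $\pi$, the set $\{z[\pi\tau]:\tau\in\mathcal D^*\}$ is $\mathcal D$-invariant.

**Lemma IV.2.** *Fix a controller, a history $\pi$, and a set $\mathcal O$. Suppose that, along every infinite continuation of $\pi$ in $\mathcal D$, we have $z(t)\in\mathcal O$ for all large $t$. Then some $\tau\in\mathcal D^*$ satisfies $z[\pi\tau\tau']\in\mathcal O$ for all $\tau'\in\mathcal D^*$.*

*Proof.* Otherwise, every word $\pi\tau$ has an extension in $\mathcal D$ whose pair lies outside $\mathcal O$. Take such an extension, append one letter of $\mathcal D$, and repeat. The resulting trajectory is outside $\mathcal O$ infinitely often, a contradiction. ∎

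**Theorem IV.3.** *Every achievable specification is consistent. Every regular consistent specification is achieved with the planner of Section III-B. Thus a regular specification is achievable if and only if it is consistent.*

*Proof.* *Necessity.* Fix a controller achieving $\mathcal G$, a chain $\mathcal D_0\supseteq\cdots\supseteq\mathcal D_k$, and $\delta>0$. If a disturbance sequence eventually stays in $\mathcal D_j$, monotonicity gives $\omega(z)\subseteq\mathcal G(\mathcal D_j)$. Since $\mathcal Z$ is compact, $z(t)$ eventually stays in $\mathcal O_j=\mathcal G(\mathcal D_j)\oplus\delta\mathbb B$.

Apply Lemma IV.2 successively for $j=0,\ldots,k$. We obtain words $\tau_j\in\mathcal D_j^*$ with
$$z[\tau_0\cdots\tau_j\tau]\in\mathcal O_j\quad\text{for all }\tau\in\mathcal D_j^*.$$
Put $\pi=\tau_0\cdots\tau_k$ and $\mathcal S_j(\delta)=\{z[\pi\tau]:\tau\in\mathcal D_j^*\}\subseteq\mathcal Z$. These sets are nested and $\mathcal D_j$-invariant. Also $\mathcal S_j(\delta)\subseteq\mathcal O_j$, because $\tau_{j+1}\cdots\tau_k\in\mathcal D_j^*$. By (P2), their upper limits along $\delta=1/i$ satisfy Definition II.5.

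*Sufficiency.* Fix a disturbance sequence, put $\Omega=\omega(w)$, and fix $j\ge1$. By compactness, there is $k_0\ge j$ such that, for all $k\ge k_0$:

* every point of $\Omega$ is within $1/(2j)$ of $\{w(j-1),\ldots,w(k-1)\}$;
* every $w(t)$ with $t\ge k$ is within $1/(2j)$ of $\Omega$.

Hence $w(t)\in\mathcal D_{k,j}$ for $t\ge k\ge k_0$, and the level of copy $k$ never falls below $j$. Consequently,
$$v^k_t\in\mathcal S_{k,j}\subseteq\mathcal G(\mathcal D_{k,j})\subseteq\mathcal G(\Omega^{\delta_j}),\qquad \delta_j=\frac1j+\sup_{i\ge j-1}\operatorname{dist}(w(i),\Omega).$$
The total weight of the copies $k<k_0$ tends to zero because $\sum\eta_t=\infty$. Convexity and (15) give $\omega(z)\subseteq\mathcal G(\Omega^{\delta_j})$. Since $\delta_j\to0$, regularity gives $\omega(z)\subseteq\mathcal G(\Omega)$. ∎

A specification that prescribes a steady state for convergent disturbances, and only an ultimate bound otherwise, is usually not regular. It nevertheless has an exact solution, and fixed memory suffices.

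**Theorem IV.4.** *With the planner of Section III-C, the following hold.*

1. *For every disturbance sequence, $\operatorname{dist}(z(t),\mathcal S)\le R\bar\sigma_t$ after start-up.*
2. *Let $w(t)\to d\in\operatorname{ri}\mathcal W$. For any matrix $T$ such that $T\psi$ is continuous at $d$, we have $Tz(t)\to T\psi(d)$.*
3. *If $w(t)=d\in\operatorname{ri}\mathcal W$ for all large $t$, then $\|z(t)-\psi(d)\|=O(q^t)$.*

*Moreover, let $\mathcal G_0\subseteq\mathcal Z$ be convex and compact, and let $\psi$ be any map on $\operatorname{ri}\mathcal W$. The following are equivalent.*

* *(a) Some safe controller gives $\omega(z)\subseteq\mathcal G_0$ for all disturbances, and $z(t)\to\psi(d)$ whenever $w(t)\to d\in\operatorname{ri}\mathcal W$.*
* *(b) The map $\psi$ is continuous, and $\psi(d)\in\mathcal E(\operatorname{Inv}_{\mathcal W}(\mathcal G_0),d)$ for all $d\in\operatorname{ri}\mathcal W$.*

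*Proof.* Item 1 follows from $v_t\in\mathcal S$ and (15).

For item 2, choose $\varrho>0$ such that $d+\xi\in\mathcal W$ whenever $\xi\in\operatorname{span}\mathcal W$ and $\|\xi\|\le\varrho$. Define the seminorm $\nu(\zeta)=\|\Lambda\zeta\|+\|T\zeta\|$, and put
$$a_t=\max\{\varrho\lambda_t/2,\ \nu(s_t-\psi(d))\},\qquad \varepsilon_t=\nu(\psi(w(t))-\psi(d)),\qquad \bar a_t=\max\{a_t,\varepsilon_t\}.$$
Then $\varepsilon_t\to0$. We claim that
$$\ell_t\le2\bar a_t/\varrho. \tag{16}$$
Let $\ell=2\bar a_t/\varrho\ge\lambda_t$. The case $\ell\ge1$ is immediate. If $\ell=0$, then $\lambda_t=0$ and $w(t)=\Lambda s_t=d$, so $\ell_t=0$. Otherwise, the point
$$w'=d+\frac{w(t)-d-(1-\ell)(\Lambda s_t-d)}{\ell}$$
lies in $\operatorname{span}\mathcal W$ and within $\varrho$ of $d$, so $w'\in\mathcal W$. Since $w(t)=(1-\ell)\Lambda s_t+\ell w'$, (16) follows.

The step size for $s_t$ in (14) lies in $[\eta_t,1]$. Together with (16), this gives
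$$a_{t+1}\le(1-\eta_t)\bar a_t+\eta_t\varepsilon_t. \tag{17}$$
For any $\delta>0$ and all large $t$, it follows that $(a_{t+1}-\delta)^+\le(1-\eta_t)(a_t-\delta)^+$. By (15), $a_t\to0$. Item 2 follows because $\|z(t)-s_t\|\le R(\sigma_t+\lambda_t)$.

For item 3, use (16) and (17) with $T=I$; their derivation did not use continuity. For large $t$ we have $\varepsilon_t=0$ and $\|\hat v_t-\tilde v_t\|\le(1+2R/\varrho)a_t$. At each such time with $\eta_t<1$,
$$a_{t+1}\le a_t-\frac{\rho\sigma_t}{2(1+2R/\varrho)}.$$
By the last assertion of Theorem IV.1, this cannot continue forever. So some such time has $\eta_t=1$, which gives $s_{t+1}=\psi(d)$ and $\lambda_{t+1}=0$. From then on, $v_t=\psi(d)$, $\eta_t=1$, and $\sigma_{t+1}=q\sigma_t$.

To see that (b) implies (a), take $\mathcal S=\operatorname{Inv}_{\mathcal W}(\mathcal G_0)$, extend $\psi$ to the relative boundary using (P3), and apply items 1 and 2.

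For the converse we prove a slightly stronger fact.

> **(C)** Suppose a safe controller gives $\omega(z)\subseteq\mathcal G_0$ always, and $\omega(z)\subseteq\mathcal G_1$ whenever $w(t)\to d$, where $\mathcal G_1$ is closed and convex. Then $\mathcal G_1$ meets $\mathcal E(\operatorname{Inv}_{\mathcal W}(\mathcal G_0),d)$.

The controller achieves the specification equal to $\mathcal G_0\cap\mathcal G_1$ at $\{d\}$ and to $\mathcal G_0$ elsewhere. Theorem IV.3, applied to $\mathcal W\supseteq\{d\}$, gives a $\{d\}$-invariant subset of $\mathcal G_1\cap\operatorname{Inv}_{\mathcal W}(\mathcal G_0)$. Applying (P3) to its closed convex hull proves (C).

Under (a), fact (C) with $\mathcal G_1=\{\psi(d)\}$ gives the inclusion in (b). For continuity, let $d_i\to d$ in $\operatorname{ri}\mathcal W$. Apply each $d_i$ in turn, for at least one step, until $z(t)$ is within $1/i$ of $\psi(d_i)$. Each stage ends by (a). The resulting disturbance converges to $d$, so $z(t)\to\psi(d)$, and hence $\psi(d_i)\to\psi(d)$. ∎

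We now return to (1). Let $\psi^\diamond(d)$ be the best element of $\mathcal E(\mathcal S,d)$ in the order (3), and define
$$\mathcal S^\diamond=M\theta^\diamond\oplus\{\zeta\in\mathcal F\times K\mathcal F:\ Y\zeta\in Y\bar K\mathcal F,\ \Gamma\zeta\in\Phi\mathcal F\}. \tag{18}$$
This is a convex compact subset of $\mathcal Z$. It is $\mathcal W$-invariant, with the affine feedback $\kappa(x)=M\theta^\diamond+\bar K(x-M_1\theta^\diamond)$.

**Corollary IV.5.** *Use the planner of Section III-C with $\psi=\psi^\diamond$, for any $r$, $z_{\rm des}$, $Q_r\succ0$, and $Q_s\succeq0$.*

1. *If $\mathcal S=\mathcal S^\diamond$, then for every disturbance sequence the state, input, and output approach*
$$M_1\theta^\diamond\oplus\mathcal F,\qquad M_2\theta^\diamond\oplus K\mathcal F,\qquad L\theta^\diamond\oplus(C+DK)\mathcal F.$$
*Thus the tube guarantee of [1] holds with $\tilde\theta=\theta^\diamond$, even on the boundary of the tightened constraints.*
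2. *For any $\mathcal S$, if $w(t)\to d\in\operatorname{ri}\mathcal W$, then $y(t)\to Y\psi^\diamond(d)$. Also $z(t)\to\psi^\diamond(d)$ if $\mathcal S$ is a polytope, if $L$ has full column rank, or if $w$ is eventually constant.*
3. *No safe controller with $\omega(z)\subseteq\mathcal S$ for all disturbances can guarantee, for all $w(t)\to d$, ultimate bounds on (3) that are lexicographically smaller than the values at $\psi^\diamond(d)$. For $\mathcal S=\operatorname{Inv}_{\mathcal W}(\mathcal Z)$, this comparison covers every safe controller.*

*Proof.* Item 1 follows from Theorem IV.4 and (18). Item 3 follows from (C), with $\mathcal G_1$ the intersection of the three sublevel sets.

For item 2, let $d_i\to d\in\operatorname{ri}\mathcal W$. Write $d_i=(1-\delta_i)d+\delta_iw_i$ with $w_i\in\mathcal W$, $\delta_i\in[0,1]$, and $\delta_i\to0$. The pairs $(1-\delta_i)\psi^\diamond(d)+\delta_i\psi^\diamond(w_i)$ belong to $\mathcal E(\mathcal S,d_i)$ and converge to $\psi^\diamond(d)$. Hence every cluster point of $\psi^\diamond(d_i)$ minimizes the first criterion on $\mathcal E(\mathcal S,d)$. The minimizing output is unique, so $Y\psi^\diamond$ is continuous at $d$.

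If $L$ has full column rank, $z$ is a linear function of $(\Lambda z,Yz)$, so $\psi^\diamond$ is continuous at $d$ as well.

If $\mathcal S$ is a polytope, $\psi^\diamond$ is defined by three convex quadratic programs. The second fixes the optimal $Yz$, and the third also fixes the optimal $Q_sz$. Their joint Karush–Kuhn–Tucker conditions describe a finite union of polyhedra in $d$, the solutions, and the multipliers. Its projection is closed, so $\psi^\diamond$ has a closed graph. Being bounded, it is continuous. Theorem IV.4 now gives item 2. ∎

**Remark IV.6.** The planner of Section III-C stores two pairs and one scalar. Each step needs the scalar minimization (12) and one evaluation each of $\kappa$ and $\psi$. For a polytope $\mathcal W$, (12) is a maximum of ratios over its facets. For $\mathcal S^\diamond$, the feedback is affine and $\psi^\diamond$ involves only steady-state variables, so no prediction problem is solved after start-up. In contrast to [1], $\theta^\diamond$ is computed once for the given reference.

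We finally consider disturbances that need not converge. Measure the error by
$$\phi(z)=|Hz-g|,$$
where $|\cdot|$ is any norm and $H$ has full column rank. For $Q_s\succ0$, this includes the square root of the offset cost of RSSA-MPC, evaluated at the actual pair. Put $\mathcal L(c)=\{z:\phi(z)\le c\}$ and
$$J(\mathcal D)=\inf_{\text{controllers}}\ \sup_{w(t)\in\mathcal D}\ \limsup_{t\to\infty}\phi(z(t)).$$
The controllers in this benchmark are chosen with knowledge of $\mathcal D$ and need not satisfy any constraints.

**Theorem IV.7.** *If $\mathcal L(2\mathrm eJ(\mathcal W))\subseteq\mathcal Z$, there is one safe controller such that every disturbance sequence satisfies*
$$\limsup_{t\to\infty}\phi(z(t))\le2\mathrm e\,J(\omega(w)). \tag{19}$$
*Alternatively, if $\mathcal L(\bar c)\subseteq\operatorname{Inv}_{\mathcal W}(\mathcal Z)$ for some $\bar c>0$, there is one safe controller satisfying (19) whenever its right-hand side is less than $\bar c$.*

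*Proof.* *Step 1: the benchmark.* We claim that
$$J(\mathcal D)=\min\Big\{\sup_{\mathcal T}\phi:\ \mathcal T\text{ is }\mathcal D\text{-invariant}\Big\}. \tag{20}$$
Given $\mathcal T$, run a virtual trajectory $v_t$ in it and apply $z(t)=v_t+\bar K(x(t)-\Pi v_t)$. The difference $x(t)-\Pi v_t$ evolves under $\Phi$ and tends to zero. Thus $J(\mathcal D)\le\sup_{\mathcal T}\phi$. Taking $\mathcal T=\bar K\mathcal F$ shows that $J$ is finite.

Conversely, take a controller with value below $J(\mathcal D)+1/i$. Lemma IV.2 gives a $\mathcal D$-invariant subset of $\mathcal L(J(\mathcal D)+1/i)$. These sets are uniformly bounded, so (P2) proves (20).

If $\mathcal T$ is $\mathcal D$-invariant, then $\mathcal T\oplus(\delta/\rho)\bar K\mathcal P$ is $\mathcal D^\delta$-invariant by (4). Since $J$ is monotone,
$$J(\mathcal D^\delta)\to J(\mathcal D)\quad\text{as }\delta\downarrow0. \tag{21}$$

*Step 2: enlarging an invariant set.* Let $\mathcal D'\subseteq\mathcal D$, let $\mathcal S$ be $\mathcal D'$-invariant, and let $\mathcal T$ attain (20) for $\mathcal D$. Define
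$$\mathcal S^+=\{s+a-b:\ s\in\mathcal S,\ a,b\in\mathcal T\}\supseteq\mathcal S.$$
For $w\in\mathcal D$ and any $d\in\mathcal D'$,
$$\Gamma(s+a-b)+w=(\Gamma s+d)+(\Gamma a+w)-(\Gamma b+d)\in\Pi\mathcal S^+.$$
So $\mathcal S^+$ is $\mathcal D$-invariant. By the triangle inequality,
$$\sup_{\mathcal S^+}\phi\le\sup_{\mathcal S}\phi+2J(\mathcal D). \tag{22}$$

*Step 3: nested sets for a chain.* Let $\mathcal D_0\supseteq\cdots\supseteq\mathcal D_k$ be any chain, and write $J_j=J(\mathcal D_j)$. For $\xi\in[0,1)$, group the indices with $J_j>0$ by the integer $i_j=\lceil\ln J_j-\xi\rceil$. Indices with $J_j=0$, if any, form one more group. Each group consists of consecutive indices. Represent it by its largest disturbance set.

Give the group with the smallest values a minimizer of (20) for its representative. Proceed through the other groups in increasing order of value, applying Step 2 once for each representative. Assign to each index the set of its group.

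This produces nested $\mathcal D_j$-invariant sets $\mathcal S_j(\xi)$. If $J_j=0$, then $\phi$ vanishes on $\mathcal S_j(\xi)$. Otherwise, (22) gives
$$\sup_{\mathcal S_j(\xi)}\phi\le2\sum_{i\le i_j}\mathrm e^{i+\xi}=\frac{2\mathrm e}{\mathrm e-1}\,\mathrm e^{i_j+\xi}. \tag{23}$$

Let $\xi$ be uniform on $[0,1)$. Then $i_j+\xi-\ln J_j$ is also uniform on $[0,1)$, so $\mathrm e^{i_j+\xi}$ has mean $(\mathrm e-1)J_j$. The right-hand side of (23) therefore has mean $2\mathrm eJ_j$.

Fix one minimizer of (20) for each $\mathcal D_j$. The sets $\mathcal S_j(\xi)$ then depend only on the grouping, and finitely many groupings occur. Let $\mathcal S_j$ be their Minkowski average, weighted by the probabilities of the groupings. These sets are nested and, by (P1), $\mathcal D_j$-invariant. Convexity of $\phi$ gives $\mathcal S_j\subseteq\mathcal L(2\mathrm eJ_j)$.

*Step 4: the controller.* Under the first hypothesis, $\mathcal G(\mathcal D)=\mathcal L(2\mathrm eJ(\mathcal D))$ is a specification. It is regular by (21) and consistent by Step 3. Theorem IV.3 gives (19).

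Under the second hypothesis, use this definition when $2\mathrm eJ(\mathcal D)<\bar c$, and put $\mathcal G(\mathcal D)=\operatorname{Inv}_{\mathcal W}(\mathcal Z)$ otherwise. This is again a regular specification. Given a chain, apply Step 3 to the members of the first kind, and assign $\operatorname{Inv}_{\mathcal W}(\mathcal Z)$ to the others. This proves consistency. ∎

**Remark IV.8.** The second hypothesis holds whenever $g=Hz_{\rm des}$ and $z_{\rm des}$ is a nominal steady state interior to $\bar{\mathcal Z}$. Indeed, for small $\delta>0$, the set $z_{\rm des}\oplus\bar K(\mathcal F\oplus\delta\mathcal P)$ is a $\mathcal W$-invariant subset of $\mathcal Z$. Every pair sufficiently near $z_{\rm des}$ lies in $\mathcal Z$ and has a successor in this set for each $w\in\mathcal W$.

**Theorem IV.9.** *For every $c<2\mathrm e$, there are a plant and a weighted maximum norm $\phi$, satisfying Assumption II.1 and the first hypothesis of Theorem IV.7, for which no safe controller achieves (19) with $c$ in place of $2\mathrm e$.*

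*Proof.* We may assume $c\ge0$. For $n\ge2$, consider
$$x_i^+=x_{i+1}+u_i+w_i\quad(1\le i<n),\qquad x_n^+=u_n+w_n,$$
with
$$\phi(z)=\max\{|x_1|,|u_1|,\ldots,|u_{n-1}|,\|z\|_\infty/n\}.$$
Put $\Delta_i=\ln(1+1/i)$. For $1\le j\le n+1$, let
$$\mathcal D_j=\{w:\ w_i=0\text{ for }i<j,\quad 0\le w_i\le\Delta_i\text{ for }i\ge j\},$$
and take $\mathcal W=\mathcal D_1$. The matrix $A$ is nilpotent, so both hypotheses hold with $K=0$ and sufficiently large boxes $\mathcal X,\mathcal U$. Also $\mathcal D_{n+1}=\{0\}$ and $J(\mathcal D_{n+1})=0$.

We first show that
$$J(\mathcal D_j)\le\frac{j+1}{2\mathrm e j^2},\qquad 1\le j\le n. \tag{24}$$
Fix $j$, and call the right-hand side $b$. Let $\Sigma_i=\sum_{l=j}^i\Delta_l$, which is zero for $i<j$. For $i\ge j$, the inequality $\ln s\le s/\mathrm e$ gives
$$\Sigma_i=\ln\frac{i+1}{j}\le\frac{i+1}{\mathrm ej}\le2ib.$$
Hence the intervals
$$I_i=[-ib,\ ib-\Sigma_{i-1}],\qquad I_i'=[-ib,\ ib-\Sigma_i]$$
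are nonempty, and $I_{i+1}=I_i'\oplus[-b,b]$.

Let $\mathcal T$ consist of the pairs with $x_i\in I_i$ and $(\Gamma z)_i\in I_i'$ for all $i$, and $|u_i|\le b$ for $i<n$. The interval identity shows that $\Pi\mathcal T=\prod_iI_i$. Moreover, $(\prod_iI_i')\oplus\mathcal D_j=\prod_iI_i$. Thus $\mathcal T$ is $\mathcal D_j$-invariant. On $\mathcal T$ we have $|x_1|\le b$ and $\|z\|_\infty\le nb$, so $\phi\le b$. This proves (24).

Now suppose the factor $c$ is achievable. Apply Theorem IV.3 to $\mathcal G(\mathcal D)=\mathcal Z\cap\mathcal L(cJ(\mathcal D))$. It gives nested $\mathcal D_j$-invariant sets $\mathcal S_j\subseteq\mathcal L(cJ(\mathcal D_j))$, with $\mathcal S_{n+1}=\{0\}$.

Start from $z^{n+1}=0$. For $j=n,\ldots,1$, choose a successor $z^j\in\mathcal S_j$ of $z^{j+1}$ under the disturbance whose only nonzero entry is $w_j=\Delta_j$. Then
$$x_n^n=\Delta_n,\qquad x_j^j=x_{j+1}^{j+1}+u_j^{j+1}+\Delta_j\quad(j<n).$$
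Summing these identities and using (24),
$$\ln(n+1)=x_1^1-\sum_{j=1}^{n-1}u_j^{j+1}\le c\sum_{j=1}^nJ(\mathcal D_j)\le\frac{c}{2\mathrm e}(\ln n+3).$$
For $c<2\mathrm e$, this fails when $n$ is large. ∎

## V. Analytical Case Studies

The following examples compare the results with tube designs and test the hypotheses.

### A. References That No Linear Tube Admits

For $0<\gamma\le1/4$, consider
$$x^+=(1-\gamma)x+u+w,\quad y=x,\quad |x|\le1,\quad|u|\le\gamma+2\gamma^2,\quad|w|\le2\gamma,$$
with $r=1-2\gamma$. The tube of any stabilizing linear time-invariant feedback contains its steady responses to $w=\pm2\gamma$. These have the form $\pm(\chi,\gamma\chi-2\gamma)$. An admissible tube center $(\bar x,\gamma\bar x)$ must therefore satisfy
$$|\bar x|+|\chi|\le1,\qquad|\bar x|+|\chi-2|\le1+2\gamma.$$
Adding gives $|\bar x|\le\gamma$. Any scheme that settles at such a center has offset at least $1-3\gamma$, even when the disturbance vanishes.

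Choose $K$ so that $\Phi=(1-3\gamma)/(1-\gamma)$, and let $\mathcal F=[-1+\gamma,1-\gamma]$. Then $\bar{\mathcal Z}=[-\gamma,\gamma]\times[-\gamma^2,\gamma^2]$ and $M\theta^\diamond=(\gamma,\gamma^2)$. The set (18) is described by
$$2\gamma-1\le x\le1,\qquad-\gamma\le u\le\gamma+2\gamma^2,\qquad4\gamma-1\le\Gamma z\le1-2\gamma.$$
It contains the steady state $(r,\gamma r)$. Corollary IV.5 thus gives $y(t)\to r$ whenever $w(t)\to0$, while retaining the ultimate bounds of this tube for all disturbances.

### B. Worst-Case Error Against Offset

Let $x^+=u+w$, $y=x$, $|w|\le1$, $r=0$, and $z_{\rm des}=0$, with large constraint sets. For $\mathcal G_0=\{z\in\mathcal Z:|x|\le a\}$ and $1\le a\le2$,
$$\operatorname{Inv}_{\mathcal W}(\mathcal G_0)=\{|x|\le a,\ |u|\le a-1\}.$$
By Corollary IV.5, the smallest offset that can be guaranteed for $w(t)\to d\in(-1,1)$ is $\max\{0,|d|+1-a\}$. Offset-free tracking for all such $d$ therefore requires twice the smallest worst-case bound.

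Now take $\phi(z)^2=x^2+\varepsilon^2u^2$, so that $J(\{d\})\le\varepsilon|d|$. A tube controller centered at the origin has $|K|<1$ and settles at $x=d/(1-K)$. For $d\ne0$, its error exceeds $J(\{d\})$ by a factor of at least $1/(2\varepsilon)$. Theorem IV.7 gives the factor $2\mathrm e$ for every $\varepsilon>0$.

### C. The Constant Factor Needs Room

Consider $x_1^+=x_2+\varepsilon u_1$ and $x_2^+=u_2+w$, with $w\in[0,1]$, $x(0)=0$, $\phi(z)=\|z\|_\infty$, and
$$|x_1|\le\tfrac12,\quad|x_2|\le2,\quad|u_1|\le2/\varepsilon,\quad|u_2|\le1.$$
The feedback $u=(-x_2/\varepsilon,0)$ verifies Assumption II.1. We have $J(\{0\})=0$, and the safe constant input $(0,-1/2)$ shows that $J(\mathcal W)\le1/2$.

If a factor $c$ is achievable, Theorem IV.3 gives a $\mathcal W$-invariant subset of $\mathcal Z\cap\mathcal L(c/2)$ containing the origin. A successor of the origin under $w=1$ has $x_2=1$. Keeping the next value of $x_1$ admissible forces $u_1\le-1/(2\varepsilon)$, so $c\ge1/\varepsilon$. Hence no plant-independent factor exists without a condition on the constraints.

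## VI. Conclusion

Under the assumptions of Section II, the achievable regular specifications are exactly those that admit nested invariant sets along every finite chain of disturbance sets. For steady-state tracking, a fixed-memory controller removes the error bound (1). It also attains the best output compatible with its ultimate bound when the disturbance converges in $\operatorname{ri}\mathcal W$. When the constraints leave enough room, the worst-case cost of not knowing the disturbance limit set is exactly the factor $2\mathrm e$.

Three limitations remain. The planner behind Theorems IV.3 and IV.7 stores a growing number of copies and computes invariant sets, so those theorems establish existence rather than a real-time method. The steady-state convergence results do not cover disturbance limits on the relative boundary of $\mathcal W$. Finally, Theorem IV.9 uses a maximum norm, and we have not determined the best factor for quadratic error measures.
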